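\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\title{Sharp Relative Deviation Bounds\\ for Covariance and Gram Matrices with Dependent Rows}
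\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove relative deviation bounds for the eigenvalues of empirical covariance and Gram matrices when each sample may depend on the preceding ones. They strengthen the bounds of Barzilai and Shamir: independence is dropped, and the dimension is replaced by an effective rank $r$ attached to each eigenvalue. For bounded data with $p>2$ conditional moments, the relative error is of order $\sqrt{r/n}+(r/n)\log\log r$, which removes the logarithm from the leading term of the matrix Freedman inequality. For sub-exponential data, $\log\log r$ becomes $\log^*r$. Both rates are optimal. In particular, a number of samples linear in the dimension, which suffices for independent data, does not suffice for martingale differences.
\end{abstract}

\section{Introduction}

The small eigenvalues of an empirical covariance matrix matter whenever that matrix is inverted, and controlling them calls for an error that scales with the eigenvalue. Let $\bx_1,\ldots,\bx_n\in\R^d$ have second moment matrix $\Sigma$, let $\hat\Sigma:=\frac1n\sum_t\bx_t\bx_t^\top$, and order eigenvalues as $\lambda_1\geq\lambda_2\geq\ldots$. This paper gives \emph{relative} bounds for \emph{adapted} data, where the law of $\bx_t$ may depend on everything observed before time $t$. A representative result is that for all $i$ with $r_i\leq n$,
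\begin{align}\label{eq:intro}
\abs{\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\leq C\lambda_i(\Sigma)\left(\sqrt{\frac{r_i}{n}}+\frac{r_i\log\log(16r_i)}{n}\right),
\qquad r_i:=\sum_{j=1}^d\min\left(1,\frac{\lambda_j(\Sigma)}{\lambda_i(\Sigma)}\right).
\end{align}
This holds with high probability if the standardized principal components are bounded and, given the past, each $\bx_t$ has second moment $\Sigma$ and standardized marginals with bounded $p$-th moments for some $p>2$.

Our starting point is the main theorem of \citet{bs24}, which converts uniform bounds for whitened data into relative bounds. They apply it to independent rows. For $d\leq n$ they obtain relative error $\sqrt{d/n}$ for sub-gaussian rows, and $\sqrt{d\log(d)/n}$ for whitened rows of norm $O(\sqrt d)$. For $d\geq n$ they place $\frac nd\lambda_i(\hat\Sigma)$ approximately between $\lambda_{i+d-n}(\Sigma)$ and $\lambda_i(\Sigma)$, which may be far apart. Earlier relative bounds include those of \citet{gt11,jw18,or19,rw20}. Much finer information is available for independent rows whose quadratic forms concentrate, see for example \citet{mm26}.

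For \emph{independent} isotropic rows of norm $O(\sqrt d)$, it is known that $n=O(d)$ samples give constant accuracy. This was shown for sub-exponential marginals by \citet{alpt11}, and under tail bounds for projections of every rank by \citet{sv13}. Assuming only $p>4$ moments of the marginals, \citet{ver12} proved it up to a power of $\log\log d$. \citet{tik18} removed that factor and allowed every $p>2$. Dimension-free versions for $p>4$ are due to \citet{az22} and \citet{jmsw24}.

For \emph{adapted} rows, the usual net argument still works in the sub-gaussian case. Beyond it, the general tool is the matrix Freedman inequality \citep{oli09,tro11} and its intrinsic-dimension refinements (\citealp{min17}; see also \citealp{mr26}). In the setting of \eqref{eq:intro} these give $\sqrt{r_i\log(r_i)/n}+r_i\log(r_i)/n$, and we know of no better bound there. \citet{nai24} treat weakly dependent data under different hypotheses.

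We remove the logarithm from the first term and determine what replaces it in the second. With two moments, constant accuracy takes $d\log d$ samples, and with sub-gaussian marginals it takes $d$. In between, we show that adapted rows need exactly $\Theta(d\log\log d)$ samples for any fixed $p>2$, and exactly $\Theta(d\log^*d)$ for sub-exponential marginals. Thus the theorems of \citet{tik18} and \citet{alpt11} fail for martingale differences. We also find the optimal rate in the high-dimensional regime.

\subsection{Reduction to Partially Whitened Random Vectors}

We work in the following setting.

\begin{assumption}\label{ass}
The rows $\bx_1^\top,\ldots,\bx_n^\top$ of $X\in\R^{n\times d}$ are square integrable and adapted to a filtration $(\F_t)_{t=0}^n$, and $\hat\Sigma:=\frac1nX^\top X$. The matrix $\Sigma\succ0$ is deterministic. We write
\[
\Sigma_t:=\E[\bx_t\bx_t^\top\mid\F_{t-1}],\qquad
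\delta:=\Big\|\frac1n\sum_{t=1}^n\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}-I_d\Big\|.
\]
\end{assumption}

The drift $\delta$ vanishes when the $\Sigma_t$ average to $\Sigma$, and in particular for i.i.d.\ rows with second moment $\Sigma$. The rows need not be centered. To study the $i$-th eigenvalue, we whiten only the first $i$ principal directions and rescale the others by a common factor.

\begin{definition}\label{def:white}
Let $\Sigma^{(i)}$ be obtained from $\Sigma$ by raising every eigenvalue below $\lambda_i(\Sigma)$ to $\lambda_i(\Sigma)$. Set $Y_i:=X(\Sigma^{(i)})^{-1/2}$, with rows $\by_t^{(i)}$, and $H_i:=\Sigma(\Sigma^{(i)})^{-1}$.
\end{definition}

The eigenvalues of $H_i$ are $\min(1,\lambda_j(\Sigma)/\lambda_i(\Sigma))$, so $H_i\preceq I_d$ and $i\leq r_i=\tr H_i\leq d$. If $\lambda_j(\Sigma)$ equals $e^{-j}$, or $j^{-a}$ with $a>1$, then $r_i=O(i)$ whatever the dimension. With $\bz_t:=\Sigma^{-1/2}\bx_t$ we have $\by_t^{(i)}=H_i^{1/2}\bz_t$. Hence $\|\by_t^{(i)}\|\leq\norm{\bz_t}$, and $\|\by_t^{(i)}\|^2=O(r_i)$ if the coordinates of $\bz_t$ in an eigenbasis of $\Sigma$ are bounded.

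\subsection{Setting and Preliminaries}

We write $\E_{t-1}$ and $\P_{t-1}$ for conditioning on $\F_{t-1}$. Our tail conditions concern only one-dimensional marginals.

\begin{definition}\label{def:moments}
Let $H\succeq0$ be deterministic, $p>2$ and $0<\alpha<2$. An adapted sequence $(\by_t)$ has \emph{$L_p$ marginals} with parameters $(K,H)$ if for all $t$ and $\ba$, almost surely,
\[
\left(\E_{t-1}\abs{\langle\by_t,\ba\rangle}^p\right)^{1/p}\leq K\sqrt{\ba^\top H\ba}.
\]
It has \emph{$\psi_\alpha$ marginals} with parameters $(K,H)$ if for every real $j\geq4$ it has $L_j$ marginals with parameters $(K(j/4)^{1/\alpha},H)$. In that case we set $p:=4$.
\end{definition}

Sub-exponential marginals correspond to $\alpha=1$. By passing to regular conditional distributions, the inequality extends to $\F_{t-1}$-measurable $\ba$. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most $1$, and put
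\[
\ell(r):=\begin{cases}\log\log(16r)&\text{for $L_p$ marginals},\\ \log^*(16r)&\text{for $\psi_\alpha$ marginals}.\end{cases}
\]
The constants $C,c>0$ depend only on $p$ or $\alpha$ and may change between occurrences. The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm. A sequence is \emph{predictable} if its $t$-th term is $\F_{t-1}$-measurable. A random set $T\subseteq[n]:=\{1,\ldots,n\}$ is \emph{adapted} if $\{t\in T\}\in\F_t$ for all $t$.

\section{Main Results}

We begin with the deterministic part. It is elementary, and close in spirit to the regularized whitening of \citet{or19,rw20} and to the splitting of the spectrum in \citet{bllt20,bs24k}. The main work of the paper lies in the probabilistic bounds that follow it.

\begin{proposition}\label{prop:sandwich}
For any $X\in\R^{n\times d}$, $\Sigma\succ0$ and $i\leq\min(n,d)$,
\[
\lambda_i(\Sigma)\,\lambda_i(Y_iY_i^\top)\leq n\lambda_i(\hat\Sigma)\leq\lambda_i(\Sigma)\,\lambda_1(Y_iY_i^\top).
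\]
\end{proposition}
\begin{proof}
The matrix $XX^\top-\lambda_i(\Sigma)Y_iY_i^\top=Y_i(\Sigma^{(i)}-\lambda_i(\Sigma)I_d)Y_i^\top$ is p.s.d.\ and has rank at most $i-1$. Both claims follow from Weyl's inequalities.
\end{proof}

\begin{theorem}\label{thm:reduction}
For any $X\in\R^{n\times d}$, $\Sigma\succ0$ and $i\leq\min(n,d)$, both of the following hold:
\begin{enumerate}
\item $\abs{\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\leq\lambda_i(\Sigma)\norm{\frac1nY_i^\top Y_i-H_i}$.
\item $\abs{\frac n{r_i}\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\leq\lambda_i(\Sigma)\norm{\frac1{r_i}Y_iY_i^\top-I_n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first and $i$-th eigenvalues of both $H_i$ and $I_n$ equal $1$. Combine Weyl's inequality with Proposition~\ref{prop:sandwich}.
\end{proof}

Let $Z:=X\Sigma^{-1/2}$. Since $\frac1nY_i^\top Y_i-H_i=H_i^{1/2}(\frac1nZ^\top Z-I_d)H_i^{1/2}$, the first part implies the low-dimensional half of the main theorem of \citet{bs24}. The second part replaces their high-dimensional interval by a relative bound around one value. The relevant regime is now decided by comparing $n$ with $r_i$, separately for each $i$.

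\subsection{Low-Dimensional Case $(r_i\leq n)$}

The following uniform bound is our main probabilistic tool.

\begin{theorem}[Uniform Bound, Adapted Rows]\label{thm:uniform}
Let $(\by_t)_{t\leq n}$ have $L_p$ marginals with $2<p\leq4$, or $\psi_\alpha$ marginals, with parameters $(K,H)$. Suppose that $H\preceq I_d$, $\tr H\leq r$, $1\leq r\leq n$, and $\norm{\by_t}^2\leq m$ a.s. Then for any $\tau\geq1$, w.p.\ at least $1-7e^{-\tau}/r^2$,
\[
-\epsilon I_d\preceq\frac1n\sum_{t=1}^n\left(\by_t\by_t^\top-\E_{t-1}[\by_t\by_t^\top]\right)\preceq\left(\epsilon+\frac{Cm(\ell(r)+\tau)}{n}\right)I_d,
\]
where $\epsilon:=CK^{p/2}\sqrt{m^{2-p/2}(r^{p/2-1}+\tau)/n}$.
\end{theorem}

The proof is in Appendix~\ref{ap:uniform}. We read the rows in order, keep the spectrum of the running sum behind a barrier, and set aside any row that would push too hard against it. The rows set aside are few, so they span a space of small dimension, in which we repeat the procedure. Each round costs $O(m)$, and the rounds shrink so quickly that about $\ell(r)$ of them suffice.

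The barrier method is due to \citet{bss12} and was brought to covariance estimation by \citet{sv13}. We use the regularized form and the higher powers of \citet{alo15,ls15}, and subtract the linear part of the potential as in \citet{hkz11,min17}. The rounds resemble the layered induction of \citet{abku99}. A different partition of the sample appears in \citet{tik18}.

\begin{theorem}[Low-Dimensional, Adapted Rows]\label{thm:low}
Under Assumption~\ref{ass}, let $(\bx_t)$ have $L_p$ marginals with $2<p\leq4$, or $\psi_\alpha$ marginals, with parameters $(K,\Sigma)$. Let $\|\by_t^{(i)}\|^2\leq m_i$ a.s. Then for any $\tau\geq1$, w.p.\ at least $1-12e^{-\tau}$, every $i$ with $r_i\leq n$ satisfies
\[
-\delta-\epsilon_i\leq\frac{\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}{\lambda_i(\Sigma)}\leq\delta+\epsilon_i+\frac{Cm_i(\ell(r_i)+\tau)}{n},
\quad\text{where}\quad
\epsilon_i:=CK^{p/2}\sqrt{\frac{m_i^{2-p/2}(r_i^{p/2-1}+\tau)}{n}}.
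\]
\end{theorem}
\begin{proof}
The rows of $Y_i$ satisfy the same moment condition with parameters $(K,H_i)$. Since $\by_t^{(i)}=H_i^{1/2}\bz_t$, the average of their conditional second moments is within $\delta$ of $H_i$ in norm. Theorem~\ref{thm:uniform} and Weyl's inequality therefore bound $\lambda_i(\frac1nY_i^\top Y_i)-1$ from below and $\lambda_1(\frac1nY_i^\top Y_i)-1$ from above by the stated quantities. Now apply Proposition~\ref{prop:sandwich}. As $r_i\geq i$, the total failure probability is at most $7e^{-\tau}\sum_ii^{-2}\leq12e^{-\tau}$.
\end{proof}

If $\delta=0$ and $m_i=O(r_i)$, we obtain \eqref{eq:intro} for every $p>2$ (for $p>4$, use the case $p=4$). With four moments, $\epsilon_i=CK^2\sqrt{(r_i+\tau)/n}$ regardless of $m_i$. This is the sub-gaussian rate of \citet{bs24}, with $r_i$ in place of $d$. The restriction $p>2$ is needed, since the uniform distribution on a scaled orthonormal basis requires order $d\log d$ samples.

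\subsubsection{Variants and Extensions}

Unbounded rows can be truncated. Replacing $\by_t^{(i)}$ by $0$ when $\|\by_t^{(i)}\|^2>m_i$ preserves the moment condition. By the H\"older and Markov inequalities, it changes the conditional second moment by at most $K^p(r_i/m_i)^{p/2-1}$ in norm. After adding this quantity to $\epsilon_i$, Theorem~\ref{thm:low} holds for arbitrary deterministic $m_i$, and covers those $i$ for which no row was truncated.

Mixing sequences can be thinned. Let $g$ divide $n$. Suppose that Definition~\ref{def:moments} holds conditionally on $\F_{t-g}$, and that $\E[\bx_t\bx_t^\top\mid\F_{t-g}]$ lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$ for a number $\delta$ (here $\F_t:=\F_0$ for $t<0$). Apply Theorem~\ref{thm:uniform} to each residue class modulo $g$ and average. This gives Theorem~\ref{thm:low} with $n/g$ in place of $n$ and failure probability $12ge^{-\tau}$.

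\subsection{High-Dimensional Case $(r_i\geq n)$}

Here the diagonal of $Y_iY_i^\top$ dominates. We measure its fluctuation by
\[
\Delta_i:=\max_{t\leq n}\abs{\|\by_t^{(i)}\|^2/r_i-1}.
\]
It vanishes if $\Sigma=I_d$ and $\norm{\bx_t}=\sqrt d$. It also vanishes for any $\Sigma$ if the standardized principal components take values $\pm1$.

\begin{theorem}[High-Dimensional, Adapted Rows]\label{thm:high}
Under Assumption~\ref{ass}, let $(\bx_t)$ have $L_p$ marginals with parameters $(K,\Sigma)$ for some $p>2$. Fix $i\leq\min(n,d)$ and $\tau\geq1$. Then w.p.\ at least $1-2e^{-\tau}$,
\[
\abs{\frac n{r_i}\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\leq2\lambda_i(\Sigma)\left(\Delta_i+\epsilon+\epsilon^2\right),
\quad\text{where}\quad\epsilon:=CK(ne^\tau)^{1/p}\sqrt{\frac{n+\tau}{r_i}}.
\]
\end{theorem}

The proof, in Appendix~\ref{ap:high}, uses a single round of the procedure above. For $\Sigma=I_d$, rows of norm $\sqrt d$ and fixed $\tau$, the rate is $\sqrt{n^{1+2/p}/d}$. The corresponding rate in \citet{bs24}, for even $p$, is $\sqrt{n^{1+2/p}\log(n)/d}$ and requires independence. The gain is larger for a decaying spectrum. If $\lambda_j(\Sigma)=j^{-a}$ with $0<a<1$ and $d\geq2n$, the endpoints of their interval differ by a factor of order $(d/i)^a$. Theorem~\ref{thm:high} determines $\lambda_i(\hat\Sigma)$ up to a factor $1+o(1)$ once $\Delta_i\to0$ and $r_i\asymp i^ad^{1-a}\gg n^{1+2/p}$.

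\subsection{Matching Lower Bounds}

The rates above are attained already for $\Sigma=I_d$, where $r_i=d$.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $p>2$, or $0<\alpha<2$. There are $K,c,d_0>0$, depending only on this parameter, for which the following hold. Call $(\bx_t)$ \emph{admissible} if it is a martingale difference sequence with $\Sigma_t=I_d$ for all $t$ and has $L_p$ (respectively $\psi_\alpha$) marginals with parameters $(K,I_d)$.
\begin{enumerate}
\item For all $n\geq d\geq d_0$, some admissible sequence with $\norm{\bx_t}^2\leq2d$ satisfies
\[
\E\max_{i\leq d}\abs{\lambda_i(\hat\Sigma)-1}\geq c\left(\sqrt{\frac dn}+\frac{d\,\ell(d)}n\right).
\]
\item In the $L_p$ case, for all $n\geq2$ and $d\geq n^{1+2/p}$, some admissible sequence with $\norm{\bx_t}^2=d$ satisfies, w.p.\ at least $1/3$,
\[
\max_{i\leq n}\abs{\frac nd\lambda_i(\hat\Sigma)-1}\geq\frac14\sqrt{\frac{n^{1+2/p}}d}.
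\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Integrating Theorem~\ref{thm:low} over $\tau$ shows that the first bound is the worst-case expected error, up to constants, for every $n\geq d$. For this class, the number of samples needed for expected relative error $\varepsilon\leq1/2$ is therefore $\Theta(d/\varepsilon^2+d\,\ell(d)/\varepsilon)$. The factor $\ell(d)$ is a cost of dependence, and we do not claim optimality within the class of independent rows. The lower bound also shows that no argument which uses only the conditional laws of the rows can prove the theorem of \citet{tik18}.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{ap:uniform}

Replacing $\by_t$ by $\by_t/K$ and $m$ by $m/K^2$, we assume $K=1$. Put
\[
s:=p/2\in(1,2],\qquad q:=\frac1{s-1}\geq1,\qquad\text{so that}\quad qs=q+1,\quad(2-s)q=q-1.
\]
Let $\Gamma\succeq0$ be $\F_{t-1}$-measurable with $\tr(\Gamma H)\leq2$. Diagonalizing $\Gamma$ and using the Minkowski and Markov inequalities gives
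\begin{align}\label{eq:quad}
\E_{t-1}\left[(\by_t^\top\Gamma\by_t/2)^s\right]\leq1,\qquad\P_{t-1}(\by_t^\top\Gamma\by_t>2v)\leq\Psi(v)\leq v^{-s}\quad(v>0),
\end{align}
with $\Psi(v):=v^{-s}$. For $\psi_\alpha$ marginals and $v\geq e$, the same argument with the moment $j=4(v/e)^{\alpha/2}$ bounds the probability by $\exp(-2(v/e)^{\alpha/2})$. In that case \eqref{eq:quad} therefore holds with
\[
\Psi(v):=v^{-2}\min\left(1,C\exp(-(v/e)^{\alpha/2})\right).
\]
Next, let $T$ be adapted with $\P_{t-1}(t\in T)\leq\pi$ for all $t$. H\"older's inequality and successive conditioning give, respectively,
\begin{align}\label{eq:rare}
\norm{\E_{t-1}[\one_{t\in T}\by_t\by_t^\top]}\leq\pi^{1-1/s},\qquad\E e^{\theta|T|}\leq\exp\left((e^\theta-1)n\pi\right)\quad(\theta>0).
\end{align}
We use two lemmas, both proved in Appendix~\ref{ap:aux}.

\begin{lemma}[One Round]\label{lem:round}
Let $(\by_t)$ have $L_{2s}$ marginals with parameters $(1,H)$, where $1<s\leq2$, $H\preceq I$, $\tr H\leq k$ and $k\geq1$. Let $\norm{\by_t}^2\leq m$ a.s. Fix $v>0$, $\tau\geq1$ and $\varsigma\in\{\pm1\}$, and set
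\[
u:=4\min\left((k+\tau)v,\ (k^{s-1}+\tau)m^{2-s}v^{s-1}\right).
\]
There are predictable $\Gamma_t\succeq0$ with $\norm{\Gamma_t}\leq2$ and $\tr(\Gamma_tH)\leq2$ such that, for $T:=\{t:\by_t^\top\Gamma_t\by_t>2v\}$, w.p.\ at least $1-e^{-\tau}$,
\[
\varsigma\Big(\sum_{t\notin T}\by_t\by_t^\top-\sum_{t=1}^n\E_{t-1}[\by_t\by_t^\top]\Big)\preceq\left(2u+Cnv^{1-s}\right)I.
\]
Without a bound on $\norm{\by_t}$, the same holds with $u:=4(k+\tau)v$.
\end{lemma}

The set $T$ is adapted, it satisfies $\P_{t-1}(t\in T)\leq\Psi(v)$ by \eqref{eq:quad}, and it is empty if $v\geq m$.

\begin{lemma}[Dimension Reduction]\label{lem:gs}
Let $(\by_t)$ and $T$ be adapted, with $|T|\leq k$ a.s.\ for an integer $k$. There are adapted $\bw_t\in\R^k$, vanishing for $t\notin T$, and a random $J\in\R^{k\times d}$ with $\norm J\leq1$, such that
\[
\by_t=J^\top\bw_t+\by_t^\perp,\qquad\norm{\by_t}^2=\norm{\bw_t}^2+\|\by_t^\perp\|^2\qquad(t\in T),
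\]
where the vectors $\by_t^\perp$ are pairwise orthogonal. If $(\by_t)$ satisfies either condition of Definition~\ref{def:moments} with parameters $(K,H)$ and $H\preceq I_d$, then $(\bw_t)$ satisfies it with parameters $(K,I_k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $S:=\sum_t(\by_t\by_t^\top-\E_{t-1}[\by_t\by_t^\top])$ and
\[
\bar\tau:=\tau+2\log r,\qquad D:=r^{s-1}+\bar\tau,\qquad\nu:=m^{2-s}D,\qquad U:=\sqrt{n\nu}+m.
\]
Since $D\leq C(r^{s-1}+\tau)$, it suffices to show that $-C\sqrt{n\nu}\,I\preceq S\preceq C(U+m\ell(r)+m\tau)I$ w.p.\ at least $1-7e^{-\bar\tau}$.

For the lower bound, apply Lemma~\ref{lem:round} with $\varsigma=-1$, $k=r$, confidence parameter $\bar\tau$ and $v^{s-1}=\sqrt{n/\nu}$. Then $u\leq4\sqrt{n\nu}$ and $nv^{1-s}=\sqrt{n\nu}$, and the rows in $T$ only add a p.s.d.\ matrix. For the upper bound we may assume $\tau\leq n$, because $S\preceq nmI$ always.

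\emph{Step 1: thresholds.} Define
\[
\bar v:=(U/\nu)^q,\qquad v_*:=\min\left(m,(nD/\bar\tau^2)^{1/s}\right).
\]
We claim that
\begin{align}\label{eq:params}
n\bar v^{1-s}\leq U,\qquad\bar\tau v_*\leq U,\qquad v_*\leq D^q\bar v.
\end{align}
The first inequality reads $n\nu/U\leq U$. For the second, bound the minimum by the geometric mean with weights $1-s/2$ and $s/2$, which gives $v_*\leq\sqrt{n\nu}/\bar\tau$. For the third, $U^{q+1}\geq n\nu m^{q-1}$ implies $n\bar v^{-s}=n(\nu/U)^{q+1}\leq\nu^qm^{1-q}=D^q$. Hence $(v_*/\bar v)^s\leq D^{q+1}=D^{qs}$.

Let $\eta:=(s-1)/2$. We choose a constant $b_0\geq2$ and a function $h$ such that
\begin{align}\label{eq:h}
h(b)\geq2b,\qquad n\Psi(\bar vb)\,\bar vh(b)\leq Ub^{-\eta}\qquad\text{for all }b\geq b_0.
\end{align}
For $L_p$ marginals take $h(b):=b^{1+\eta}$ and $b_0:=2^{1/\eta}$. Then \eqref{eq:h} follows from \eqref{eq:params}. For $\psi_\alpha$ marginals take $h(b):=\exp(b^{\alpha/4})$. Here $s=2$ and $\nu=D\leq4n$, so $\bar v\geq\sqrt{n/\nu}\geq1/2$ and
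\[
n\Psi(\bar vb)\,\bar vh(b)\leq CUb^{-2}\exp\left(b^{\alpha/4}-(b/2e)^{\alpha/2}\right).
\]
Thus \eqref{eq:h} holds if $b_0$ is large in terms of $\alpha$. We also take $b_0$ so large that $h(h(b))\geq e^b$ for $b\geq b_0$.

Set $b_l:=h(b_{l-1})$, and let $L\geq0$ be the first index with $\bar vb_L\geq v_*$. By \eqref{eq:params}, this happens no later than the first index with $b_l\geq D^q$. In the first case $b_l=b_0^{(1+\eta)^l}$, and in the second $b_{l+2}\geq e^{b_l}$. As $D\leq3r+\tau$, in both cases
\begin{align}\label{eq:L}
L\leq C\ell(D)\leq C(\ell(r)+\tau).
\end{align}
Put $v_l:=\bar vb_l$ for $l<L$, and $v_L:=\max(v_*,\bar vb_0)$. The $v_l$ increase, $v_0=\bar vb_0$ and $v_L\leq\bar vb_L$. If $L\geq1$, then $v_l\leq2^{l-L+1}v_*$ for all $l\leq L$.

\emph{Step 2: the first round.} Apply Lemma~\ref{lem:round} with $\varsigma=1$, $k=r$, confidence parameter $\bar\tau$ and $v=v_0$, and call the resulting set $T_0$. We have $u\leq4\nu v_0^{s-1}\leq4b_0U$ and $nv_0^{1-s}\leq U$. So w.p.\ at least $1-e^{-\bar\tau}$,
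\begin{align}\label{eq:first}
S\preceq CU\,I+\sum_{t\in T_0}\by_t\by_t^\top.
\end{align}

\emph{Step 3: later rounds.} Let $1\leq l\leq L$, and suppose that $T_{l-1}$ is adapted with $\P_{t-1}(t\in T_{l-1})\leq\Psi(v_{l-1})$. Set
\[
\tau_l:=\bar\tau+L-l,\qquad k_l:=\lceil2n\Psi(v_{l-1})+\tau_l\rceil.
\]
By \eqref{eq:rare} with $\theta=1$, we have $|T_{l-1}|\leq k_l$ w.p.\ at least $1-e^{-\tau_l}$. Apply Lemma~\ref{lem:gs} to the original vectors $\by_t$ and the adapted set formed by the first $k_l$ elements of $T_{l-1}$ (all of them, if there are fewer). This gives $\bw_t\in\R^{k_l}$ with $\norm{\bw_t}^2\leq m$, satisfying our moment condition with parameters $(1,I_{k_l})$. They vanish outside $T_{l-1}$, so \eqref{eq:rare} gives $\norm{\E_{t-1}[\bw_t\bw_t^\top]}\leq v_{l-1}^{1-s}$.

Now apply Lemma~\ref{lem:round} to $(\bw_t)$ with $\varsigma=1$ and parameters $k_l,\tau_l,v_l$. We obtain an adapted set $T_l\subseteq T_{l-1}$ with $\P_{t-1}(t\in T_l)\leq\Psi(v_l)$, which continues the induction. On the event $|T_{l-1}|\leq k_l$, every $t\in T_{l-1}$ satisfies
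$\by_t\by_t^\top\preceq2J^\top\bw_t\bw_t^\top J+2\by_t^\perp(\by_t^\perp)^\top$. The $\by_t^\perp$ are orthogonal with squared norms at most $m$. Hence, w.p.\ at least $1-2e^{-\tau_l}$,
\begin{align*}
\Big\|\sum_{t\in T_{l-1}\setminus T_l}\by_t\by_t^\top\Big\|
&\leq2m+2\Big\|\sum_{t\notin T_l}\bw_t\bw_t^\top\Big\|
\leq2m+C\left(n\Psi(v_{l-1})v_l+nv_{l-1}^{1-s}+\tau_lv_l\right)\\
&\leq2m+C\left(Ub_{l-1}^{-\eta}+Ub_{l-1}^{1-s}+(\bar\tau+L-l)2^{l-L}v_*\right),
\end{align*}
where we used \eqref{eq:params} and \eqref{eq:h}. Since $b_l\geq2^l$ and $\bar\tau v_*\leq U$, summing over $l$ gives, w.p.\ at least $1-4e^{-\bar\tau}$,
\begin{align}\label{eq:middle}
\Big\|\sum_{t\in T_0\setminus T_L}\by_t\by_t^\top\Big\|\leq2mL+CU.
\end{align}

\emph{Step 4: the remaining rows.} Recall that $v_L\geq v_*$. If $v_*=m$, then $T_L$ is empty. Otherwise $n\Psi(v_L)\leq nv_*^{-s}=\bar\tau^2/D$. Then \eqref{eq:rare} with $\theta:=\log(1+D/\bar\tau)=\log(2+r^{s-1}/\bar\tau)$ gives $|T_L|\leq2\bar\tau/\theta$ w.p.\ at least $1-e^{-\bar\tau}$. If $\tau\geq\log r$, then $\bar\tau\leq3\tau$ and $\theta\geq\log2$. If $\tau<\log r$, then $\bar\tau\leq3\log r$ and $\theta\geq c\log r$. Either way $|T_L|\leq C\tau$, so these rows contribute at most $Cm\tau$.

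Together with \eqref{eq:L}, \eqref{eq:first} and \eqref{eq:middle}, this proves the upper bound. The failure probabilities, including that of the lower bound, add up to at most $7e^{-\bar\tau}$.
\end{proof}

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:uniform}}\label{ap:aux}

We need two classical trace inequalities, both found in \citet{car10}. The Lieb--Thirring inequality states that $\tr[(B^{1/2}AB^{1/2})^q]\leq\tr(B^qA^q)$ for $A,B\succeq0$ and real $q\geq1$. Klein's inequality states that $\tr g(M+E)\geq\tr g(M)+\tr(g'(M)E)$ for symmetric $M,E$, whenever $g$ is convex and differentiable on an interval containing the spectra of $M$ and $M+E$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Step 1: the potential.} For $x<1$ let $F(x):=(1-x)^{-q}/q$. Let $f(x):=F(x)-F(0)-x$ for $0\leq x<1$, and $f(x):=0$ for $x<0$. Then $f\geq0$ and $f'=\max(F'-1,0)$. Also $F-f$ is convex, because its derivative is $\min(F',1)$. For symmetric $M$ define
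\[
\Lambda(M):=\min\left\{\mu+\frac1k\tr f(M-\mu I)\ :\ \mu\geq0,\ \mu>\lambda_1(M)-1\right\}.
\]
The minimum is attained since $f(x)\to\infty$ as $x\uparrow1$. We have $\Lambda(0)=0$ and $\lambda_1(M)\leq\Lambda(M)+1$. With $\mu$ the smallest minimizer, define the following measurable functions of $M$:
\[
B:=((1+\mu)I-M)^{-1},\qquad G:=\frac1kf'(M-\mu I)\succeq0,\qquad\Gamma:=G+\frac1kI.
\]
The right derivative of the objective at $\mu$ is nonnegative, which means that $\tr G\leq1$. Hence $\norm\Gamma\leq2$ and $\tr(\Gamma H)\leq2$. Moreover, $k\Gamma$ is the function $x\mapsto\max(x^{q+1},1)$ applied to $B$, so
\begin{align}\label{eq:powers}
B^j\preceq k\Gamma\qquad\text{for }0\leq j\leq q+1.
\end{align}

\emph{Step 2: one increment.} Let $E$ be symmetric, and suppose that $N:=B^{1/2}EB^{1/2}$ has norm at most $1/2$. Then $(1+\mu)I-M-E=B^{-1/2}(I-N)B^{-1/2}\succ0$, so $\mu$ is feasible for $M+E$. For $|x|\leq1/2$ we have $(1-x)^{-q}\leq1+qx+Cx^2$. The Lieb--Thirring inequality thus gives
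\begin{align*}
\tr F(M+E-\mu I)&\leq\frac1q\tr\left(B^q(I-N)^{-q}\right)\\
&\leq\tr F(M-\mu I)+\tr\left(F'(M-\mu I)E\right)+C\tr(B^{q+1}EBE).
\end{align*}
Subtract Klein's inequality for $F-f$ at $M-\mu I$, divide by $k$, and use \eqref{eq:powers}. This yields
\begin{align}\label{eq:increment}
\Lambda(M+E)-\Lambda(M)\leq\tr(GE)+C\|\Gamma^{1/2}EB^{1/2}\|_F^2.
\end{align}

\emph{Step 3: the process.} Start from $M_0:=0$. At time $t$, let $B_t,G_t,\Gamma_t$ be the matrices attached to $M_{t-1}$. They are predictable, and together with $\by_t$ they determine whether $t\in T$. Set
\[
A_t:=\frac{\one_{t\notin T}}u\by_t\by_t^\top,\qquad E_t:=\varsigma(A_t-\E_{t-1}A_t),\qquad M_t:=M_{t-1}+E_t.
\]
Fix $t$ and write $\xi:=\tr(B_tA_t)$, $\zeta:=\tr(\Gamma_tA_t)$ and $\gamma:=u\zeta/2$. Then $0\leq\gamma\leq\min(v,m)$, and $\E_{t-1}\gamma^s\leq1$ by \eqref{eq:quad}. By \eqref{eq:powers}, $u\xi\leq2k\gamma$. For $t\notin T$, H\"older's inequality in an eigenbasis of $B_t$ and \eqref{eq:powers} also give
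\[
u\xi\leq\norm{\by_t}^{2(2-s)}(\by_t^\top B_t^q\by_t)^{s-1}\leq2m^{2-s}k^{s-1}\gamma^{s-1}.
\]
Since $\gamma\leq m^{2-s}\gamma^{s-1}$ and $\gamma/v\leq(\gamma/v)^{s-1}$, we conclude that
\begin{align}\label{eq:small}
\xi+\tau\zeta\leq\frac2u\min\left((k+\tau)\gamma,\ (k^{s-1}+\tau)m^{2-s}\gamma^{s-1}\right)\leq\frac12\left(\frac\gamma v\right)^{s-1}\leq\frac12.
\end{align}
Without a norm bound, we keep only the first entry of each minimum.

In particular, $B_t^{1/2}A_tB_t^{1/2}$ and its conditional expectation lie between $0$ and $I/2$, so \eqref{eq:increment} applies to $E_t$. As $A_t$ has rank at most one, $\|\Gamma_t^{1/2}A_tB_t^{1/2}\|_F^2=\xi\zeta$. By Jensen's inequality,
\[
\tau\left(\Lambda(M_t)-\Lambda(M_{t-1})\right)\leq R_t:=\tau\tr(G_tE_t)+C\tau\left(\xi\zeta+\E_{t-1}[\xi\zeta]\right).
\]
The first term of $R_t$ has conditional mean zero. From $0\preceq G_t\preceq\Gamma_t$ and \eqref{eq:small} we get $|R_t|\leq C\tau(\zeta+\E_{t-1}\zeta)\leq C$. Using $e^x\leq1+x+Cx^2$ on this range, and then \eqref{eq:small} again,
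\[
\E_{t-1}e^{R_t}\leq1+C\tau\,\E_{t-1}[\zeta(\xi+\tau\zeta)]\leq1+\frac{C\tau v^{1-s}}u\E_{t-1}\gamma^s\leq\exp\left(\frac{C\tau v^{1-s}}u\right).
\]
Hence $\E e^{\tau\Lambda(M_n)}\leq\exp(C\tau nv^{1-s}/u)$. By Markov's inequality, w.p.\ at least $1-e^{-\tau}$,
\[
u\lambda_1(M_n)\leq u(\Lambda(M_n)+1)\leq2u+Cnv^{1-s}.
\]
The matrix in the lemma equals $uM_n-\varsigma\sum_t\E_{t-1}[\one_{t\in T}\by_t\by_t^\top]$. By \eqref{eq:quad} and \eqref{eq:rare}, the last sum has norm at most $nv^{1-s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Run the Gram--Schmidt process on $(\by_t)_{t\in T}$ in order of time, skipping vectors that lie in the current span. Let the rows of $J$ be the resulting orthonormal vectors, followed by zero rows. Let $J_t$ be $J$ with the rows produced at time $t$ or later set to zero. Then $J_t$ is predictable, $\norm{J_t}\leq1$, and $J^\top J_t=J_t^\top J_t$ is the orthogonal projection onto the span of the earlier vectors indexed by $T$. So $\bw_t:=\one_{t\in T}J_t\by_t$ gives the stated decomposition. The moment conditions follow from $\abs{\langle\bw_t,\ba\rangle}\leq|\langle\by_t,J_t^\top\ba\rangle|$, since $J_t^\top\ba$ is predictable and has norm at most $\norm\ba$.
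\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{ap:high}

Write $Y,\by_t,r,\Delta$ for $Y_i,\by_t^{(i)},r_i,\Delta_i$. Lemma~\ref{lem:gs} with $T=[n]$ and $k=n$ gives $Y=WJ+Y_\perp$, where $W$ has rows $\bw_t$ and $Y_\perp$ has orthogonal rows $\by_t^\perp$.

Apply Lemma~\ref{lem:round} to $\bw_t/K$, without a norm bound, with $s=\min(p,4)/2$, $H=I_n$, $k=n$, $\varsigma=1$ and $v:=(ne^\tau)^{2/p}\geq1$. The argument for \eqref{eq:quad}, applied with the $p$-th moment, shows that the set of discarded rows is nonempty w.p.\ at most $nv^{-p/2}=e^{-\tau}$. Also $\E_{t-1}[\bw_t\bw_t^\top]\preceq K^2I_n$. So w.p.\ at least $1-2e^{-\tau}$,
\[
\norm W^2\leq CK^2(n+\tau)v\leq r\epsilon^2.
\]
We have $Y_\perp Y_\perp^\top=\operatorname{diag}(\norm{\by_t}^2-\norm{\bw_t}^2)$ and $\norm{Y_\perp}^2\leq r(1+\Delta)$. Both $WJJ^\top W^\top$ and $\operatorname{diag}(\norm{\bw_t}^2)$ lie between $0$ and $\norm W^2I_n$. Expanding $YY^\top$ therefore gives
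\[
\norm{\frac1rYY^\top-I_n}\leq\Delta+\epsilon^2+2\epsilon\sqrt{1+\Delta}\leq2(\Delta+\epsilon+\epsilon^2).
\]
The second part of Theorem~\ref{thm:reduction} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

Let $\ba$ be a unit vector and $j\geq2$. We use the standard bounds $\norm{\langle\bsigma,\ba\rangle}_{L_j}\leq\sqrt j$ for $\bsigma$ uniform on $\{\pm1\}^d$, and $\norm{\langle\btheta,\ba\rangle}_{L_j}\leq\sqrt{j/k}$ for $\btheta$ uniform on the unit sphere of a $k$-dimensional subspace. We also use the following case of \citet[Theorem 5.58]{ver10}. For $k'\leq k$, a matrix whose columns are $k'$ independent copies of $\btheta$ has smallest singular value at least $1-C\sqrt{k'/k}-x/\sqrt k$ w.p.\ at least $1-2e^{-cx^2}$, with absolute $C,c$.

\begin{proof}[Proof of part 1]
It suffices to give one example for each of the two terms. For the first, take independent rows uniform on $\{\pm1\}^d$. Each off-diagonal entry of $\hat\Sigma$ is an average of $n$ independent signs, so its expected absolute value is at least $c/\sqrt n$. Jensen's inequality for the norm of the first column gives $\E\|\hat\Sigma-I_d\|\geq c\sqrt{(d-1)/n}$.

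For the second term, we split time into $L\geq c\,\ell(d)$ phases. In each phase, a few rows are aimed at a subspace spanned by the aimed rows of the previous phase.

\emph{Step 1: parameters.} In the $L_p$ case let $g(x):=x^p$ and $L:=\lfloor\log\log d/(2\log(p+1))\rfloor$. In the $\psi_\alpha$ case let $g(x):=x^2\exp(x^\beta)$ with $\beta:=\alpha/(2-\alpha)$, and $L:=\lfloor(\log^*d)/4\rfloor$. By increasing $d_0$ we may assume that $L$ is as large as needed. Define
\[
k_0:=\left\lfloor\frac d{4L}\right\rfloor,\qquad\rho_l:=\frac{2d}{k_l},\qquad k_l:=\left\lfloor\frac{2d}{g(\rho_{l-1})}\right\rfloor.
\]
Then $8L\leq\rho_0\leq16L$. As long as $g(\rho_{l-1})\leq2d$, we have $k_l\geq1$ and $g(\rho_{l-1})\leq\rho_l\leq2g(\rho_{l-1})$. This lasts through $l=L$, because $L$ iterations of $2g$ starting from $16L$ stay below $d$. Indeed, in the first case they give at most $(16L)^{(p+1)^L}\leq d$. In the second case $2g(x)\leq\exp(\exp(x))$ for large $x$, so they give at most the $3L$-fold iterate of $\exp$ at $1$, which is less than $d$.

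Let $N:=\lfloor n/L\rfloor\geq d/(2L)$ and $\pi_l:=2k_l/N$. Since $g(x)\geq x^2$, for $1\leq l\leq L$ we have
\begin{align}\label{eq:pi}
\pi_l\leq\frac{8L}{\rho_l}\leq\frac{\rho_{l-1}}{g(\rho_{l-1})}\leq\frac1{\rho_{l-1}}\leq\frac12,\qquad\frac{k_l}{k_{l-1}}=\frac{\rho_{l-1}}{\rho_l}\leq\frac1{8L}.
\end{align}

\emph{Step 2: the sequence.} Fix a subspace $V_0$ of dimension $k_0$. Let $\bsigma_t$ be i.i.d.\ uniform on $\{\pm1\}^d$, independent of all other random choices. Phase $l$ has $N$ steps and starts with a subspace $V_{l-1}$ of dimension $k_{l-1}$, with orthogonal projection $P_{l-1}$. At each step, using a fresh coin, set
\[
\bx_t:=\begin{cases}\sqrt{2d}\,\btheta_t&\text{w.p. }\pi_l\quad\text{(an \emph{aimed} row)},\\
(1-\pi_l)^{-1/2}(I_d-\pi_l\rho_{l-1}P_{l-1})^{1/2}\bsigma_t&\text{otherwise},\end{cases}
\]
where $\btheta_t$ is a fresh uniform unit vector in $V_{l-1}$. The phase \emph{succeeds} if it has at least $k_l$ aimed rows and the Gram matrix of the first $k_l$ directions $\btheta_t$ is at least $I/2$. In that case let $V_l$ be their span. Otherwise choose $V_l\subseteq V_{l-1}$ of dimension $k_l$ by a fixed measurable rule. After the last phase set $\bx_t:=\bsigma_t$. Let $\F_t$ record all choices up to time $t$.

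Given $\F_{t-1}$, the row $\bx_t$ is symmetric and has second moment $I_d$. By \eqref{eq:pi}, it is well defined and $\norm{\bx_t}^2\leq2d$. For a unit vector $\ba$ and $t$ in phase $l$,
\[
\left(\E_{t-1}\abs{\langle\bx_t,\ba\rangle}^j\right)^{1/j}\leq\sqrt{2j}+\pi_l^{1/j}\sqrt{j\rho_{l-1}}.
\]
In the $L_p$ case $\pi_l\leq\rho_{l-1}^{-p/2}$, so this is at most $3\sqrt p$ for $j=p$. In the $\psi_\alpha$ case $\pi_l\leq\exp(-\rho_{l-1}^\beta)$, and $\sup_{x>0}\sqrt x\exp(-x^\beta/j)=Cj^{1/(2\beta)}$. As $\frac12+\frac1{2\beta}=\frac1\alpha$, the bound is at most $Cj^{1/\alpha}$. So the sequence is admissible.

\emph{Step 3: a direction of large variance.} The number of aimed rows in phase $l$ has mean $2k_l$ and variance at most $2k_l$. By Cantelli's inequality, it is at least $k_l$ w.p.\ at least $1/3$. Since $k_{l-1}\geq8Lk_l$ and $L$ is large, the Gram condition then holds w.p.\ at least $1/2$. Thus each phase succeeds w.p.\ at least $1/6$.

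Choose a unit vector $\ba\in V_L$ measurably. It lies in every $V_l$ and is independent of $(\bsigma_t)$. In a successful phase, the aimed rows contribute at least $d$ to $\sum_t\langle\bx_t,\ba\rangle^2$. Given all coins and directions, each other row of phase $l$ contributes $(1-\pi_l\rho_{l-1})/(1-\pi_l)$ in expectation. The expected total from these rows is therefore
\[
N(1-\pi_l\rho_{l-1})=N-\frac{4dk_l}{k_{l-1}}\geq N-\frac d{2L}.
\]
Each row after the last phase contributes $1$ in expectation. Altogether,
\[
n\,\E\lambda_1(\hat\Sigma)\geq\E\sum_{t=1}^n\langle\bx_t,\ba\rangle^2\geq n+\frac{Ld}6-\frac d2\geq n+c\,d\,\ell(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
Let $k:=\lfloor n/2\rfloor\geq n/3$. Draw the first $k$ rows independently and uniformly from the sphere of radius $\sqrt d$. Their span $V$ has dimension $k$ a.s. For $t>k$ set
\[
\bx_t:=\sqrt{R_t}\,\btheta_t+\sqrt{d-R_t}\,\btheta_t',
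\]
where, given the past, $R_t,\btheta_t,\btheta_t'$ are independent, and $\btheta_t,\btheta_t'$ are uniform unit vectors in $V$ and $V^\perp$. The variable $R_t$ equals $R:=kn^{2/p}\leq d$ w.p.\ $1/n$. Otherwise it equals the number in $[0,k]$ that makes $\E R_t=k$. Then $\norm{\bx_t}^2=d$, and $\bx_t$ is conditionally symmetric with second moment $I_d$. Since $\E R_t^{p/2}\leq2k^{p/2}$ and $d\geq2k$, the sequence is admissible with $K=3\sqrt p$.

With probability at least $1-e^{-1/2}>1/3$, some $t>k$ has $R_t=R$. Let $\omega:=\|\frac1dXX^\top-I_n\|$, which is the maximum in the statement. The Gram matrix of the first $k$ rows is at least $d(1-\omega)I_k$. Considering column $t$ of $XX^\top-dI_n$, we find
\[
d^2\omega^2\geq\sum_{j\leq k}\langle\bx_j,\bx_t\rangle^2\geq d(1-\omega)R.
\]
As $R\leq d$, this forces $\omega\geq\frac12\sqrt{R/d}\geq\frac14\sqrt{n^{1+2/p}/d}$.
\end{proof}

\begin{thebibliography}{99}\small

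\bibitem[Abdalla and Zhivotovskiy(2022)]{az22}
P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.

\bibitem[Adamczak et~al.(2011)]{alpt11}
R.~Adamczak, A.~Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{Comptes Rendus Math\'ematique}, 2011.

\bibitem[Allen-Zhu et~al.(2015)]{alo15}
Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.

\bibitem[Azar et~al.(1999)]{abku99}
Y.~Azar, A.~Broder, A.~Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM Journal on Computing}, 1999.

\bibitem[Bartlett et~al.(2020)]{bllt20}
P.~Bartlett, P.~Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.

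\bibitem[Barzilai and Shamir(2024a)]{bs24}
D.~Barzilai and O.~Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754, 2024a.

\bibitem[Barzilai and Shamir(2024b)]{bs24k}
D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. In \emph{ICML}, 2024b.

\bibitem[Batson et~al.(2012)]{bss12}
J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.

\bibitem[Carlen(2010)]{car10}
E.~Carlen. Trace inequalities and quantum entropy: An introductory course. \emph{Contemporary Mathematics}, 529, 2010.

\bibitem[Gittens and Tropp(2011)]{gt11}
A.~Gittens and J.~Tropp. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.

\bibitem[Hsu et~al.(2011)]{hkz11}
D.~Hsu, S.~Kakade, and T.~Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

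\bibitem[Jirak and Wahl(2018)]{jw18}
M.~Jirak and M.~Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869, 2018.

\bibitem[Jirak et~al.(2024)]{jmsw24}
M.~Jirak, S.~Minsker, Y.~Shen, and M.~Wahl. Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948, 2024.

\bibitem[Lee and Sun(2015)]{ls15}
Y.~T. Lee and H.~Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.

\bibitem[Ma and Misiakiewicz(2026)]{mm26}
R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mr26}
D.~Martinez-Taboada and A.~Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

\bibitem[Minsker(2017)]{min17}
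S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 2017.

\bibitem[Nakakita et~al.(2024)]{nai24}
S.~Nakakita, P.~Alquier, and M.~Imaizumi. Dimension-free bounds for sums of dependent matrices and operators with heavy-tailed distributions. \emph{Electronic Journal of Statistics}, 2024.

\bibitem[Oliveira(2009)]{oli09}
R.~I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

\bibitem[Ostrovskii and Rudi(2019)]{or19}
D.~Ostrovskii and A.~Rudi. Affine invariant covariance estimation for heavy-tailed distributions. In \emph{COLT}, 2019.

\bibitem[Reiss and Wahl(2020)]{rw20}
M.~Reiss and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Annals of Statistics}, 2020.

\bibitem[Srivastava and Vershynin(2013)]{sv13}
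N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability}, 2013.

\bibitem[Tikhomirov(2018)]{tik18}
K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}, 2018.

\bibitem[Tropp(2011)]{tro11}
J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 2011.

\bibitem[Vershynin(2010)]{ver10}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem[Vershynin(2012)]{ver12}
R.~Vershynin. How close is the sample covariance matrix to the actual covariance matrix? \emph{Journal of Theoretical Probability}, 2012.

\end{thebibliography}

\end{document}
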